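\documentclass{article}
\usepackage[left=3cm, right=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Which Traffic Networks with Mixed Vehicle Autonomy\\ Need Differentiated Prices?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehr and Horowitz found a traffic network in which no link prices that treat human--driven and autonomous vehicles alike can induce a socially optimal equilibrium. We determine the topologies on which this can happen, in their model of BPR delays and fixed nonnegative prices. Undifferentiated prices induce an optimal equilibrium for all demands and link parameters if and only if the network is \emph{balanced}: its links can be given positive lengths such that all simple paths of each origin--destination pair are equally long. When the degree of capacity asymmetry $\mu$ is homogeneous, these are also exactly the networks on which an arbitrarily small price differentiation can always make every equilibrium optimal. We then describe two families explicitly. A network with a common origin is balanced exactly when the union of its paths is acyclic. A network of two--way roads is balanced exactly when the trips on each of its rings can be drawn as arcs of equal length. In these two families, undifferentiated prices can fail on every unbalanced network for every $\mu<1$. With delay exponent $\beta$, their best equilibrium can be worse than the optimum by a factor of order $\mu^{-\beta/(\beta+1)}$ as $\mu\to0$.
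\end{abstract}

\section{Introduction}\label{sec:intro}

Selfish route choice leads to Wardrop equilibria~\cite{wardrop}, whose total delay is usually not minimal. With one class of vehicles, marginal cost prices remove this inefficiency on every network~\cite{beckmann}. One price per link is still enough when drivers value their time differently~\cite{cole,fleischer,karakostas,yang}, because all vehicles load a road in the same way. Autonomous vehicles keep shorter headways and take up less of a road than human--driven vehicles~\cite{lazar2017}, so these results do not cover mixed autonomy.

Mehr and Horowitz~\cite{mehr} showed that the conclusion can indeed fail. In their example, which has three nodes and two origin--destination (O/D) pairs, no undifferentiated price vector has an optimal equilibrium. They also proved that differentiated marginal cost prices make all equilibria optimal when the degree of capacity asymmetry $\mu$ is the same on all links. Lazar, Coogan, and Pedarsani~\cite{lazar2019} showed that the \emph{worst} equilibrium under undifferentiated prices can be arbitrarily inefficient on two heterogeneous parallel links. Lazar and Pedarsani~\cite{lazar2021} bounded this inefficiency for affine delays in terms of the asymmetry. They further proved that an arbitrarily small differentiation enforces the optimum on parallel networks with affine delays, even with many classes and heterogeneous links.

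Hence, on parallel links, the vehicle class is needed only to break ties. In the example of~\cite{mehr}, no tie breaking helps. We ask what separates the two situations: \emph{on which network topologies must the two classes be charged substantially different prices?}

We call a network balanced if some positive link lengths make all paths of each O/D pair equally long. On a balanced network, undifferentiated prices can turn any routing into an equilibrium, however wasteful it is. One might expect optimal routings to need far less, since for $\mu=1$ they need no condition at all. We show that they need the full condition.
\begin{itemize}[leftmargin=*]
\item Undifferentiated prices always induce an optimal equilibrium exactly on the balanced networks. For homogeneous $\mu$, these are also the networks on which an arbitrarily small differentiation can always make all equilibria optimal (Theorem~\ref{thm:general}). They can be recognized in polynomial time by means of a recent algorithm of Chen, Wein, and Zhang~\cite{chen}.
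\item For a prescribed $\mu$ and unrestricted delay exponents, we give an exact criterion for failure on any network. It shows that links of heterogeneous degrees $\mu_l\ge\mu$ create no further failing topologies (Theorem~\ref{thm:mu}).
\item We describe the balanced networks among those with a common origin or destination, and among two--way networks with arbitrary O/D pairs (Theorem~\ref{thm:structure}). Besides the pattern in the example of~\cite{mehr}, there are infinitely many minimal failing patterns on ring roads.
\item In these families, every unbalanced network has a failing instance for every $\mu<1$ and all exponents. The worst--case loss on each such network is unbounded as $\mu\to0$ (Theorem~\ref{thm:gap}).
\end{itemize}

Our question is in the spirit of Milchtaich's characterization of the networks that are free of the Braess paradox~\cite{milchtaich}. The connection between enforceable flows and linear programming duality is known; see~\cite{fleischer}. Which systems of paths are shortest for some link lengths has been studied by Bodwin~\cite{bodwin} and by Cizma and Linial~\cite{cizma}, who also use invariant measures on the circle. Systems of equally long circular arcs were studied by Tucker~\cite{tucker}. These works do not address which path systems occur at a mixed--autonomy optimum.

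Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prior} collects the known results that we use. Section~\ref{sec:general} treats general networks, and Section~\ref{sec:special} treats common--origin and two--way networks. Section~\ref{sec:concl} concludes.

\section{Nonatomic Routing Games}\label{sec:model}

We use the model of~\cite{mehr}. A network $G=(\NN,\LL,\WW)$ consists of finite sets of nodes, directed links, and O/D pairs. Parallel links are allowed. Each $w\in\WW$ has distinct ends and a nonempty set $\PP_w$ of paths. Paths are always simple. We write $\PP=\cup_w\PP_w$, and $\LL(S)$ for the set of links on the paths of $S\subseteq\PP$.

An \emph{instance} on $G$ specifies demands $r_w^h,r_w^a\ge0$ of human--driven and autonomous vehicles, and link delays of the Bureau of Public Roads (BPR) form
\begin{equation}\label{eq:delay}
e_l(f)=a_l+\gamma_l\left(\frac{y_l}{m_l}\right)^{\beta_l},\qquad y_l=f_l^h+\mu_lf_l^a .
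\end{equation}
Here $a_l,\gamma_l,m_l>0$, the exponent $\beta_l$ is a positive integer, and $\mu_l\in(0,1]$ is the degree of capacity asymmetry. A flow $f=(f_p^h,f_p^a:p\in\PP)$ is a nonnegative vector that meets the demands. Its link flows are $f_l^h$, $f_l^a$, and $f_l=f_l^h+f_l^a$. We call $y_l$ the \emph{load} of link $l$. The \emph{support} of $f$ is the set of paths used by at least one class. An instance is \emph{homogeneous of degree $\mu$} if $\mu_l=\mu$ for all $l$. The social delay is $J(f)=\sum_lf_le_l(f)$, and its minimum is $J^*$.

Under fixed prices $\tau_l^h,\tau_l^a\ge0$, class $i\in\{h,a\}$ has the link costs $c_l^i=e_l+\tau_l^i$. A flow is an \emph{equilibrium} if each class uses only paths of least cost for that class and O/D pair. Equilibria exist because the costs are continuous. Prices are \emph{$\varepsilon$--differentiated} if $|\tau_l^h-\tau_l^a|\le\varepsilon$ for all $l$, and \emph{undifferentiated} if this holds with $\varepsilon=0$. We let $J^u$ be the least social delay of an equilibrium under undifferentiated prices. An instance \emph{fails} if $J^u>J^*$.

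\begin{definition}
A \emph{length} is a vector $d\in(0,\infty)^{\LL}$. A path $p\in\PP_w$ is \emph{$d$--shortest} if it minimizes $d(p)=\sum_{l\in p}d_l$ over $\PP_w$. A set $S\subseteq\PP$ is \emph{geodesic} if all its paths are $d$--shortest for a single length $d$. The network is \emph{balanced} if $\PP$ is geodesic.
\end{definition}

\begin{remark}\label{rem:acyclic}
If $\LL(\PP)$ has no directed cycle, then $G$ is balanced: number the nodes in a topological order, and give each link of $\LL(\PP)$ the difference between the numbers of its head and its tail. The converse is false. A two--way ring with an even number of nodes and O/D pairs between opposite nodes is balanced by unit lengths.
\end{remark}

\section{Prior Work}\label{sec:prior}

The marginal cost of class $i$ on link $l$ is $\hat c_l^i(f)=e_l(f)+f_l\,\partial e_l/\partial f_l^i$.

\begin{proposition}[Mehr and Horowitz~\cite{mehr}]\label{prop:mh}
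Let $f^*$ be optimal, and let $\tau_l^{*i}=\hat c_l^i(f^*)-e_l(f^*)$.
\begin{enumerate}[label=(\alph*)]
\item The flow $f^*$ is an equilibrium under $\tau^*$. That is, class $i$ uses only $\hat c^i(f^*)$--shortest paths.
\item In a homogeneous instance, every equilibrium under $\tau^*$ is optimal.
\item In a homogeneous instance with any fixed prices, all equilibria have the same link delays.
\end{enumerate}
\end{proposition}

Part (c) is derived in~\cite{mehr} for $\tau^*$, using~\cite{altman}, but it does not depend on the prices. Indeed, two equilibria $f,f'$ satisfy $\sum_l(e_l(f)-e_l(f'))(f_l^i-f_l'^{\,i})\le0$ for each class $i$. Adding these with weights $1$ and $\mu$ gives $\sum_l(e_l(f)-e_l(f'))(y_l-y_l')\le0$, so $y=y'$.

We use the following form of the Farkas lemma.

\begin{proposition}\label{prop:farkas}
For a real matrix $A$, either $Ad\le0$ for some strictly positive vector $d$, or there is $\lambda\ge0$ such that $\lambda^{\top}A$ is nonnegative and nonzero.
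\end{proposition}

The last result is the solution of the next--to--shortest path problem. It is used only in Proposition~\ref{prop:test}.

\begin{proposition}[Chen, Wein, and Zhang~\cite{chen}]\label{prop:next}
Given a directed graph with positive link lengths and two nodes $s,t$, one can in polynomial time find a simple $s$--$t$ path that is not shortest, or determine that there is none.
\end{proposition}

\section{General Networks}\label{sec:general}

We first express pricing in terms of geodesic sets. Part (a) of the next lemma is standard; compare~\cite{fleischer}.

\begin{lemma}\label{lem:geo}
Fix an instance.
\begin{enumerate}[label=(\alph*)]
\item A flow is an equilibrium under some undifferentiated prices if and only if its support is geodesic.
\item There is $\varepsilon>0$ such that every equilibrium under $\varepsilon$--differentiated prices has a geodesic support.
\end{enumerate}
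\end{lemma}

\begin{proof}
(a) At such an equilibrium, the common link costs form a suitable length. Conversely, if $f$ uses only $d$--shortest paths, set $\tau_l^h=\tau_l^a=Kd_l-e_l(f)$ with $K$ large.

(b) Let $S$ be a set that is not geodesic, and let $\chi_p$ be the link incidence vector of $p$. By Proposition~\ref{prop:farkas}, there are $\lambda_{pq}\ge0$, indexed by paths $p\in S$ and paths $q$ of the same pair, such that $z=\sum\lambda_{pq}(\chi_p-\chi_q)$ is nonnegative and nonzero. Suppose that $S$ is the support of an equilibrium under $\varepsilon$--differentiated prices. Whichever class uses $p$, we have $c^h(p)-c^h(q)\le\varepsilon|\LL|$. Hence
\[
0<\sum_la_lz_l\le\sum_lc_l^hz_l\le\varepsilon|\LL|\sum\lambda_{pq}.
\]
This is false for small $\varepsilon$, and there are finitely many sets $S$.
\end{proof}

Subsets of geodesic sets are geodesic. So the flows in (a) form a compact set, and $J^u$ is attained. By (b), the gap $J^u-J^*$ of a failing instance persists under all sufficiently small differentiations, however high the prices are.

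\subsection{Balanced Networks}

Since $J$ is not convex, first--order conditions do not certify that a flow is optimal. The next lemma avoids this difficulty by perturbing a convex instance that has only autonomous vehicles.

\begin{lemma}\label{lem:build}
Let $\mu\in(0,1)$ and $1<\kappa<\frac{1+\mu}{2\mu}$. Let $d$ be a length, $S$ a set of $d$--shortest paths, and $F\subseteq\LL(S)$. Let $d'$ equal $\kappa d$ on $F$ and $d$ elsewhere. Suppose that $S\cup T$ is not geodesic whenever $T$ contains a $d'$--shortest path of every O/D pair. Then, for any exponents $(\beta_l)$, some homogeneous instance of degree $\mu$ with positive demands fails.
\end{lemma}

\begin{proof}
Put $\kappa_l=\kappa$ on $F$ and $\kappa_l=1$ outside $\LL(S)$. On $\LL(S)\setminus F$, take $\kappa_l\in(1,\kappa]$ so close to $1$ that every shortest path for the length $(\kappa_ld_l)$ is $d'$--shortest.

Let $f^0$ send one unit of autonomous flow along each path of $S$, and let $r^0$ be the corresponding demands. Take $m_l=1$ on all links. Outside $\LL(S)$, take $a_l=d_l$ and $\gamma_l=1$. On $\LL(S)$, take
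\[
t_l=\frac{\mu(\kappa_l-1)d_l}{\beta_l(1-\mu)},\qquad \gamma_l=\frac{t_l}{(\mu f_l^0)^{\beta_l}},\qquad a_l=d_l-(1+\beta_l)t_l .
\]
We have $a_l>0$ because $\kappa_l-1<\frac{1-\mu}{2\mu}$ and $1+\beta_l\le2\beta_l$. On $\LL(S)$, the marginal costs are $\hat c_l^a(f^0)=a_l+(1+\beta_l)t_l$ and $\hat c_l^h(f^0)=a_l+(1+\beta_l/\mu)t_l$. Therefore, on all links,
\begin{equation}\label{eq:marg}
\hat c_l^a(f^0)=d_l,\qquad \hat c_l^h(f^0)=\kappa_ld_l .
\end{equation}
For the demands $r^0$, the social delay is a strictly convex function of the link flows, with gradient $d$ at $f^0$. So $f^0$ is optimal, and every optimal flow has the same link flows as $f^0$.

Now add $\delta>0$ to the demand of each class and each pair. Suppose that the instance does not fail along a sequence $\delta\to0$. Then there are optimal flows $f^\delta$ with geodesic supports. Passing to a subsequence, we may assume that each class uses a fixed set of paths, that all these paths are $\rho$--shortest for one length $\rho$, and that $f^\delta\to\bar f$.

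Routing the additional demands arbitrarily on top of $f^0$ shows that $J(\bar f)\le J(f^0)$. Hence $\bar f$ has the link flows of $f^0$, and $\sum_l\rho_l\bar f_l=\sum_l\rho_lf_l^0$. Since $\bar f$ uses only $\rho$--shortest paths, so does $f^0$. Thus all paths of $S$ are $\rho$--shortest.

Let $T$ be the set of paths used by human--driven vehicles. It contains a path of every pair. Its paths are $\hat c^h(f^\delta)$--shortest by Proposition~\ref{prop:mh}(a). Letting $\delta\to0$ and using~\eqref{eq:marg}, we see that they are $d'$--shortest. But $\rho$ shows that $S\cup T$ is geodesic, a contradiction.
\end{proof}

\begin{theorem}\label{thm:general}
For any network $G$ and any fixed exponents $(\beta_l)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $G$ is balanced.
\item $J^u=J^*$ in every instance on $G$.
\item $J^u=J^*$ in every homogeneous instance on $G$.
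\item For every homogeneous instance on $G$ and every $\varepsilon>0$, there are $\varepsilon$--differentiated prices under which all equilibria are optimal.
\end{enumerate}
If $G$ is not balanced, it has a failing homogeneous instance of degree $\mu$ for every sufficiently small $\mu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:geo} gives (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(iii), and (ii)$\Rightarrow$(iii) is immediate.

To prove (i)$\Rightarrow$(iv), let $d$ make all paths shortest, and let $f^*$ and $\tau^*$ be as in Proposition~\ref{prop:mh}. Set
\[
\tau_l^i=Kd_l-(1-\delta)e_l(f^*)+\delta\tau_l^{*i}.
\]
These prices are $\varepsilon$--differentiated for small $\delta>0$, and nonnegative for large $K$. At a flow with the link delays of $f^*$, the link costs are $Kd_l+\delta(e_l(f^*)+\tau_l^{*i})$. The first term adds the same amount to all paths of a pair. So such a flow is an equilibrium under $\tau$ if and only if it is one under $\tau^*$. In particular, $f^*$ is an equilibrium under $\tau$. By Proposition~\ref{prop:mh}(c), every equilibrium under $\tau$ has the delays of $f^*$. It is therefore an equilibrium under $\tau^*$, and it is optimal by Proposition~\ref{prop:mh}(b).

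It remains to prove the last sentence, which gives (iii)$\Rightarrow$(i). Let $S$ be a maximal geodesic set, with length $d$, and pick $p\in\PP\setminus S$. Raise $d_l$ above $d(p)$ on each link outside $\LL(S)\cup p$. The paths of $S$ remain shortest. Put $F=\LL(S)\setminus p$, and take $\kappa>1$ with $\kappa d_l>d(p)$ on $F$. Every other path of the pair of $p$ has a link outside $p$, so $p$ is the only $d'$--shortest path of its pair. Since $S\cup\{p\}$ is not geodesic, Lemma~\ref{lem:build} applies whenever $\mu<1/(2\kappa-1)$.
\end{proof}

Deciding whether a given link belongs to $\LL(\PP)$ is NP--complete~\cite{fortune}. Nevertheless, balance can be tested efficiently.

\begin{proposition}\label{prop:test}
One can in polynomial time find a length that makes all paths shortest, or determine that $G$ is not balanced.
\end{proposition}

\begin{proof}
Keep a list of equations $d(p)=d(q)$, initially empty. Use linear programming to find a solution with all $d_l\ge1$. If there is none, $G$ is not balanced. Otherwise, apply Proposition~\ref{prop:next} to each pair. If all paths are $d$--shortest, stop. If some $p$ is longer than a shortest path $q$ of its pair, add $d(p)=d(q)$ to the list and repeat. The current $d$ violates the new equation, so this equation is linearly independent of the earlier ones. Hence there are at most $|\LL|+1$ rounds.
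\end{proof}

\subsection{A Prescribed Degree of Capacity Asymmetry}

The failing instances of Theorem~\ref{thm:general} may need a very small $\mu$. If the exponents are unrestricted, we can say exactly which values of $\mu$ admit a failure.

\begin{theorem}\label{thm:mu}
For any network $G$ and any $\mu\in(0,1)$, the following are equivalent, where instances may have arbitrary exponents.
\begin{enumerate}[label=(\roman*)]
\item Some homogeneous instance of degree $\mu$ fails.
\item Some instance with $\mu_l\ge\mu$ on all links fails.
\item There are lengths $d,d'$ with $\mu d_l<d_l'<d_l$ for all $l$, such that the $d$--shortest and the $d'$--shortest paths together do not form a geodesic set.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), the support of an optimal flow $f^*$ is not geodesic. Since $e_l>0$ and $\tau_l^{*a}=\mu_l\tau_l^{*h}$, we have $\mu\hat c_l^h<\hat c_l^a\le\hat c_l^h$ at $f^*$. By Proposition~\ref{prop:mh}(a), statement (iii) holds with $d=\hat c^h(f^*)$ and $d'=(1-\delta)\hat c^a(f^*)$ for a small $\delta>0$.

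Assume (iii). Let $f^0$ send one unit of human--driven flow along each $d$--shortest path, and one unit of autonomous flow along each $d'$--shortest path. This defines the demands and, with $\mu_l=\mu$, the loads $y_l^0$. Put
\[
a_l=\frac{d_l'-\mu d_l}{1-\mu}>0,\qquad b_l=\frac{d_l-d_l'}{1-\mu}>0 .
\]
Among all flows, $f^0$ minimizes
\begin{equation}\label{eq:lp}
\sum_l(d_lf_l^h+d_l'f_l^a)=\sum_l(a_lf_l+b_ly_l).
\end{equation}
For a positive integer $\beta$, take $\beta_l=\beta$, $\gamma_l=1/\beta$, and $m_l=y_l^0+1/\beta$. Suppose that none of these instances fails. Along a subsequence $\beta\to\infty$, there are optimal flows that converge to a flow $\bar f$ and use only $\rho$--shortest paths, for one length $\rho$. Their social delays are at most $J(f^0)$, which tends to $\sum_la_lf_l^0$. Hence $\sum_la_l\bar f_l\le\sum_la_lf_l^0$. Also $\bar y_l\le y_l^0$ for all $l$, since otherwise the social delays would be unbounded. As $f^0$ minimizes~\eqref{eq:lp} and all $b_l$ are positive, we get $\bar y=y^0$.

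A flow minimizes $\sum_l\rho_ly_l=\sum_p(f_p^h+\mu f_p^a)\rho(p)$ exactly when it uses only $\rho$--shortest paths. This holds for $\bar f$, and hence for $f^0$. That contradicts (iii), so (i) holds.
\end{proof}

Condition (iii) is open in $\mu$ and is preserved when $\mu$ decreases. So each network has a critical value $\mu_c(G)\in[0,1]$ such that a failure is possible exactly for $\mu<\mu_c(G)$. By Theorem~\ref{thm:general}, $\mu_c(G)=0$ exactly when $G$ is balanced. We next show that $\mu_c(G)=1$ for all unbalanced networks in two large families.

\section{Common--Origin and Two--Way Networks}\label{sec:special}

A network is \emph{two--way} if its links come in opposite pairs, which we call \emph{roads}. The two links of a road have their own parameters and prices. A \emph{ring} is a cycle in the undirected multigraph of roads, and we fix a clockwise direction on it. A pair of distinct nodes $(u,v)$ is a \emph{trip} on a ring $C$ if some path in $\PP$ runs along $C$ from $u$ to $v$ and has no other node on $C$. Going the other way around $C$ then gives a second path of the same O/D pair. The \emph{arc} of the trip is the set of roads from $u$ clockwise to $v$.

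\begin{definition}
A ring is \emph{uniform} if its roads can be given positive lengths such that the arcs of all its trips are equally long.
\end{definition}

In particular, a ring is not uniform if one arc strictly contains another.

\begin{theorem}\label{thm:structure}
\begin{enumerate}[label=(\alph*)]
\item A network whose O/D pairs have a common origin, or a common destination, is balanced if and only if $\LL(\PP)$ has no directed cycle.
\item A two--way network is balanced if and only if all its rings are uniform.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $G$ be an unbalanced network that has a common origin, has a common destination, or is two--way.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu\in(0,1)$ and all exponents $(\beta_l)$, some homogeneous instance of degree $\mu$ on $G$ fails.
\item For every positive integer $\beta$, there is $\alpha=\alpha(G,\beta)>0$ such that, for every $\mu\in(0,1)$, some homogeneous instance of degree $\mu$ on $G$ with all exponents equal to $\beta$ has
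\[
J^u/J^*\ge \alpha\,\mu^{-\beta/(\beta+1)} .
\]
\end{enumerate}
\end{theorem}

\begin{example}
The network of~\cite[Example~1]{mehr} has the common origin A and the paths ABC and ACB, whose union contains a directed cycle. So the failure found there for $\mu=1/3$ and affine delays occurs, with suitable parameters, for every $\mu<1$ and all exponents. A second O/D pair is not needed in general: the two--way Braess network is unbalanced, because its middle road can be crossed in both directions. The usual one--way Braess network is acyclic, and hence balanced.
\end{example}

\begin{example}\label{ex:ring}
For $k\ge2$, take a two--way ring with nodes $0,\dots,2k$, where road $i$ joins nodes $i$ and $i+1$ modulo $2k+1$. Let the O/D pairs be $(i,i+2)$ for $1\le i\le2k-1$, together with $(2k,2)$. No two pairs share an origin or a destination, and no arc contains another. The $k$ arcs with an even origin partition the ring. The $k$ arcs with an odd origin partition the ring without road $0$. So the ring is not uniform. This is a counting argument of the kind used by Tucker~\cite{tucker}.

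If any one pair is removed, the ring becomes uniform. Give road $0$ the length $1/2$, and require every remaining arc to have length $2$. These equations join the other roads in a chain. Starting with the value $1$ at one end, they give lengths in $\{1/2,1,3/2\}$. Thus the need for differentiation cannot be detected by examining a bounded number of O/D pairs at a time.
\end{example}

We prove both theorems by finding the following structure in each unbalanced network of the two families.

\subsection{Obstructions}

In the next definition, $S$ will carry the autonomous vehicles, $U$ will carry the human--driven demand, and $F$ is a set of links that human--driven vehicles should avoid.

\begin{definition}
An \emph{obstruction} consists of a link set $H\subseteq\LL$, a nonempty set $S$ of paths in $H$, a set $F\subseteq\LL(S)$, a set $U\subseteq\WW$, and a vector $d^0\in[0,\infty)^H$ that is positive on $F$, such that:
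\begin{enumerate}[label=(O\arabic*)]
\item each path of $S$ is the only path of its pair in $\LL(S)$, and it minimizes $d^0$ among the paths of its pair in $H$;
\item each $w\in U$ has a path in $H\setminus F$ that minimizes $d^0$ among the paths of $w$ in $H$;
\item $S\cup T$ is not geodesic whenever $T$ contains a path in $H\setminus F$ for each $w\in U$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:obs}
A network with an obstruction is unbalanced and satisfies both conclusions of Theorem~\ref{thm:gap}.
\end{lemma}

\begin{proof}
The network is unbalanced by (O2) and (O3).

(a) Fix $\kappa\in(1,\frac{1+\mu}{2\mu})$ and a small $\eta>0$. Put $d_l=d_l^0+\eta$ on $\LL(S)$ and $d_l=d_l^0+\eta|\LL|$ on $H\setminus\LL(S)$. Outside $H$, take $d_l>\kappa\sum_{j\in H}d_j$. By (O1), the paths of $S$ are $d$--shortest. Define $d'$ as in Lemma~\ref{lem:build}.

Let $w\in U$, and let $p$ be its path from (O2). Then $d'(p)\le d^0(p)+\eta|\LL|^2$. A path of $w$ in $H$ that meets $F$ has $d'$--length at least $d^0(p)+(\kappa-1)\min_{l\in F}d_l^0$. So, for small $\eta$, every $d'$--shortest path of $w$ lies in $H\setminus F$. By (O3), Lemma~\ref{lem:build} applies.

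(b) Put $\nu=\mu^{\beta/(\beta+1)}$, so that $(\nu/\mu)^\beta=1/\nu$, and put $k=|S|+|U|$. Give the pair of each path in $S$ an autonomous demand of $1$, and each $w\in U$ a human--driven demand of $\nu$. All other demands are zero. Use the delays
\[
e_l=\begin{cases}
1+(y_l/\mu)^\beta, & l\in F,\\
1+y_l^\beta, & l\in\LL(S)\setminus F,\\
\nu^{-1}+y_l^\beta, & l\in H\setminus\LL(S),\\
\nu^{-2}+y_l^\beta, & l\notin H.
\end{cases}
\]
Route the autonomous vehicles on $S$ and the human--driven vehicles in $H\setminus F$. Each link then contributes at most $k(1+k^\beta)$ to the social delay. Thus $J^*\le|\LL|k(1+k^\beta)$.

Now let $f$ have a geodesic support. If some path of $S$ is unused, then by (O1) a unit of autonomous flow crosses links outside $\LL(S)$, and $J(f)\ge1/\nu$. Otherwise, by (O3), some $w\in U$ uses no path in $H\setminus F$. Then some link $l$ in $F$ or outside $H$ has $f_l^h\ge\nu/|\LL|$. If $l\notin H$, then $J(f)\ge1/(\nu|\LL|)$. If $l\in F$, then $e_l\ge|\LL|^{-\beta}/\nu$, and $l$ lies on some $p\in S$. By (O1), every other path of the pair of $p$ has delay at least $1/\nu$. So the unit of autonomous demand of this pair has delay at least $|\LL|^{-\beta}/\nu$, however it is routed.

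In all cases $J(f)\ge|\LL|^{-\beta}/\nu$. This proves (b) with $1/\alpha=|\LL|^{\beta+1}k(1+k^\beta)$.
\end{proof}

\subsection{Networks with a Common Origin}

We write $q[u,v]$ for the part of a path $q$ from $u$ to $v$.

\begin{lemma}\label{lem:origin}
Suppose that the union of the paths in $\PP$ with a given origin $s$ contains a directed cycle. Then $G$ has an obstruction. If $G$ is two--way, it also has a ring that is not uniform.
\end{lemma}

\begin{figure}
\centering
\begin{tikzpicture}[>=Stealth,thick,xscale=1.6,
  v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v] (n0) at (0,0) {$s$};
\foreach \i in {1,...,6} {\node[v] (n\i) at (\i,0) {$v_{\i}$};}
\node[v] (n7) at (7,0) {$t$};
\foreach \i/\j in {0/1,1/2,2/3,3/4,4/5,5/6,6/7} {\draw[->] (n\i)--(n\j);}
\draw[->,teal] (n1) to[bend left=55] node[above] {$E$} (n4);
\draw[->,teal] (n3) to[bend left=55] node[above] {$E'$} (n6);
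\draw[->,teal] (n5) to[bend left=55] (n2);
\end{tikzpicture}
\caption{The structure in Lemma~\ref{lem:origin} when $R$ has one backward ear. The horizontal path $q$ visits $v_3$ before $v_4$. The path through $E$ and $E'$ visits them in the opposite order.}
\label{fig:ears}
\end{figure}

\begin{proof}
All paths in this proof start at $s$.

\emph{Step 1: two paths already contain a cycle.} Suppose that any two paths have an acyclic union. If we follow one path to a common node and then continue along another, we obtain a walk in an acyclic graph, which is again a path in $\PP$. By induction on the number of links, every walk in the union of all the paths is then a part of a single path. This is impossible for a directed cycle.

\emph{Step 2: the shape of a minimal pair.} Choose paths $q,q'$ whose union contains a directed cycle and has as few links as possible. Let $t$ be the destination of $q$, and order the nodes of $q$ along $q$. Cut $q'$ at its nodes on $q$. Each part is a link of $q$, an \emph{ear} (any other part with both ends on $q$), or a final part that ends outside $q$. Some ear goes backward, since the union has a cycle.

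Let $R$ be a maximal subpath of $q'$ that consists of links of $q$ and backward ears, and that contains a backward ear. It is a sequence of disjoint intervals of $q$, possibly single nodes, joined by backward ears. Hence each interval lies entirely before the preceding one. Call the first interval $q[v_4,v_5]$ and the last one $q[v_2,v_3]$. Then $v_2\le v_3<v_4\le v_5$, and $R$ meets $q$ only within $q[v_2,v_5]$. Since $v_4\ne s$, the subpath $R$ is preceded by a forward ear $E$ from some $v_1$ to $v_4$. There are two cases.
\begin{itemize}
\item[(A)] $R$ is followed by a forward ear $E'$ from $v_3$ to some $v_6$.
\item[(B)] $v_3$ is the last node of $q'$ on $q$.
\end{itemize}

Every forward ear has $v_2$ or $v_5$ strictly between its ends. Otherwise, reroute $q$ along that ear. The new path still visits $v_2$ before $v_5$, while $q'$ visits $v_5$ before $v_2$, so their union has a cycle. This union has lost the link of $q$ that leaves the first node of the ear, contradicting minimality. It follows that $v_1<v_2$ and, in case (A), that $v_6>v_5$. See Figure~\ref{fig:ears}.

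\emph{Step 3: the obstruction.} In case (A), let $q''$ be the concatenation of $q[s,v_1]$, $E$, $R$, $E'$, and $q[v_6,t]$. In case (B), let $q''$ follow $q$ to $v_1$ and then follow $q'$. In both cases $q''\in\PP$. Put $H=q\cup q''$ and $S=\{q\}$, and let $U$ consist of the pair of $q''$. Let $F$ consist of the link of $q$ leaving $v_1$ and, in case (A), the link of $q$ entering $v_6$.

Give the height $0$ to the nodes of $q[s,v_1]$, the height $2$ to those of $q[v_6,t]$ in case (A), and the height $1$ to all other nodes of $H$. Let $d_l^0$ be the gain in height along $l$. It is nonnegative on $H$ and equals $1$ on $F$. All paths of a pair in $H$ have the same $d^0$--length, and $q''$ avoids $F$. So (O1) and (O2) hold.

A path in $H\setminus F$ for the pair of $q''$ must begin with $q[s,v_1]$ and $E$, and so it reaches $v_4$. It can reach its destination only by visiting $v_3$ afterwards. The path $q$ visits $v_3$ before $v_4$. Distances from $s$ increase strictly along shortest paths, so no length makes both paths shortest. This proves (O3).

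Finally, in a two--way network, $q[v_1,v_4]$ and $E$ form a ring. The path $q$ gives the trip $(v_1,v_4)$ on it. The path that follows $q$ to $v_3$ and then follows $q''$ gives the trip $(v_1,v_3)$. One of the two arcs strictly contains the other.
\end{proof}

\subsection{Two--Way Networks}

For a length $d$ and a ring $C$, let $d^+$ and $d^-$ be the lengths of the clockwise and counterclockwise links, indexed by the roads of $C$. Put $D=d^++d^-$. For a trip with arc $I$, the difference between the two ways around $C$ is
\begin{equation}\label{eq:ring}
d^+(I)-d^-(C\setminus I)=D(I)-d^-(C).
\end{equation}
Conversely, suppose that $D\ge0$, $D(C)=1$, and $D(I)=\theta\in(0,1)$. Then both ways around $C$ have length $\theta(1-\theta)$ under
\begin{equation}\label{eq:split}
d^+=(1-\theta)D,\qquad d^-=\theta D .
\end{equation}
A \emph{subnetwork} of a two--way network is a set of roads together with the O/D pairs that it connects.

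\begin{lemma}\label{lem:ring}
Suppose that a two--way network $G$ has an unbalanced connected subnetwork with exactly one ring $C$. Then $C$ is not uniform, and $G$ has an obstruction.
\end{lemma}

\begin{proof}
Let $H$ be the link set of the subnetwork. Each of its pairs $w$ has either one path in $H$, or two paths $p_w^+$ and $p_w^-$ that differ only in going clockwise or counterclockwise around $C$. In the second case, let $I_w$ be the arc of the trip. No positive road lengths make all these arcs equally long, since otherwise~\eqref{eq:split} would balance the subnetwork. So $C$ is not uniform. Let $\WW_0$ be a minimal set of such pairs whose arcs cannot be made equally long. These arcs are distinct.

We claim that there are road lengths $D^0\ge0$ and a number $\theta\in(0,1)$ with
\begin{equation}\label{eq:weak}
D^0(C)=1,\qquad D^0(I_w)=\theta\quad\text{for all }w\in\WW_0 .
\end{equation}
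If one arc contains another, then $\WW_0$ consists of these two pairs. In that case, put $1/2$ on a road of the smaller arc and $1/2$ on a road outside the larger arc.

Otherwise, identify $C$ with $\mathbb{R}/n\mathbb{Z}$, with its $n$ nodes at the integers. Lift the arcs, in all possible ways, to intervals $[i,j]\subset\mathbb{R}$. No interval contains another, so $i\mapsto j$ is well defined and strictly increasing. Linear interpolation extends it to an increasing homeomorphism $\Phi$ of $\mathbb{R}$ with
\[
\Phi(x+n)=\Phi(x)+n,\qquad x+1\le\Phi(x)\le x+n-1 .
\]
Every continuous self--map of a compact metric space has an invariant Borel probability measure, by the Krylov--Bogolyubov theorem~\cite{katok}. Apply this to the circle map induced by $\Phi$, and lift the measure to a periodic $\Phi$--invariant measure $\sigma$ on $\mathbb{R}$. Since $\sigma([\Phi(x),\Phi(x')))=\sigma([x,x'))$ for $x<x'$, the number $\theta=\sigma([x,\Phi(x)))$ does not depend on $x$. Moreover, $n\theta=\sigma([0,\Phi^n(0)))$ and $n\le\Phi^n(0)\le n(n-1)$, so $1\le n\theta\le n-1$. Giving the road from $i$ to $i+1$ the length $\sigma([i,i+1))$ proves~\eqref{eq:weak}.

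Next, apply Proposition~\ref{prop:farkas} to the matrix with rows $\chi_{I_w}-\chi_{I_{w'}}$ for $w,w'\in\WW_0$. It gives real numbers $\lambda_w$ with
\[
\sum_w\lambda_w=0,\qquad z:=\sum_w\lambda_w\chi_{I_w}\ge0,\qquad z\ne0 .
\]
Put $S=\{p_w^+:\lambda_w>0\}$ and $U=\{w:\lambda_w<0\}$. Define $d^0$ on $C$ from $D^0$ by~\eqref{eq:split}, and put $d^0=0$ on the rest of $H$. Let $F$ be the set of clockwise links of $C$ that lie in $\LL(S)$ and have $d_l^0>0$.

The two paths of each $w\in\WW_0$ have the same $d^0$--length, and $\LL(S)$ contains no counterclockwise link of $C$. This gives (O1) and (O2). Let $w\in U$. Since $z\ge0$, each road of $I_w$ lies in an arc with a positive coefficient. Since also $D^0(I_w)>0$, the path $p_w^+$ meets $F$. So $p_w^-$ is the only path of $w$ in $H\setminus F$.

Suppose that a length $d$ makes the paths of $S$ and the paths $p_w^-$, $w\in U$, shortest. By~\eqref{eq:ring}, we have $\lambda_w(D(I_w)-d^-(C))\le0$ for all $w\in\WW_0$. Summing gives $z^{\top}D\le0$, which is impossible because $D>0$. This proves (O3).
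\end{proof}

The next lemma shows that the two mechanisms above are the only ones in two--way networks. Its proof is in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:reduce}
Let $G$ be an unbalanced two--way network in which $\LL(\PP_w)$ is acyclic for every $w\in\WW$. Then $G$ has an unbalanced connected subnetwork with exactly one ring.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:structure} and~\ref{thm:gap}]
Let $G$ have a common origin. If $\LL(\PP)$ is acyclic, then $G$ is balanced by Remark~\ref{rem:acyclic}. Otherwise $G$ has an obstruction by Lemma~\ref{lem:origin}, and Lemma~\ref{lem:obs} applies. Reversing all links and O/D pairs gives the case of a common destination.

Let $G$ be two--way. If it is balanced, then~\eqref{eq:ring} vanishes for all trips, so every ring is uniform. Suppose that it is unbalanced. If some $\LL(\PP_w)$ has a directed cycle, use Lemma~\ref{lem:origin}. Otherwise, use Lemmas~\ref{lem:reduce} and~\ref{lem:ring}. In both cases, $G$ has a ring that is not uniform, and it has an obstruction. Lemma~\ref{lem:obs} completes the proof.
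\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Undifferentiated prices can always induce an optimal equilibrium exactly on the balanced networks. In homogeneous instances on these networks, an arbitrarily small differentiation removes all other equilibria that are not optimal. For common--origin, common--destination, and two--way networks, we described balance through directed cycles and rings. Every unbalanced network of these kinds has failing instances for any degree of capacity asymmetry below one, and its worst--case loss is unbounded as that degree tends to zero.

Two questions remain open. First, we have not decided whether some directed network outside these families has $0<\mu_c(G)<1$. By Theorem~\ref{thm:mu}, this is a question about shortest paths alone. Second, on an unbalanced network, it would be useful to find the smallest set of links on which vehicle classes must be told apart.

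\appendix

\section{Proof of Lemma~\ref{lem:reduce}}\label{sec:appendix}

Subnetworks inherit the acyclicity assumption. So we may replace $G$ by an unbalanced subnetwork with the fewest roads, which is connected. We show that it has exactly one ring.

Consider the blocks of the undirected multigraph of roads. All paths of an O/D pair cross the same blocks, enter and leave each block at the same nodes, and can be chosen independently in different blocks. Hence some block $K$ is unbalanced with respect to its entry--exit pairs. From now on, ``pair'' means such a pair of $K$. The paths of each pair in $K$ have an acyclic union. The block $K$ is not a single road, so it is $2$--connected. Every other block is a single road, since otherwise we could delete a road from it without affecting $K$ or its pairs. It remains to show that $K$ is a ring. Suppose that it is not.

\emph{Step 1: $K$ has no subdivision of the complete graph $K_4$.} This goes back to Duffin~\cite{duffin}; we include the argument. Take a pair $(s,t)$, and order the nodes of $K$ so that all its paths are increasing. For any ring in $K$, Menger's theorem gives disjoint, possibly trivial, paths that join $s$ and $t$ to the ring. Both ways around the ring therefore extend to $s$--$t$ paths. So each ring consists of two increasing paths with the same ends, and each road of $K$ lies on an $s$--$t$ path. In a subdivision of $K_4$ with branch nodes $x_1<x_2<x_3<x_4$, the ring that visits $x_1,x_3,x_2,x_4$ in this cyclic order does not have this form.

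\emph{Step 2: splitting $K$.} Since $K$ is $2$--connected and is not a ring, it has two nodes $u,v$ joined by three internally disjoint paths. A \emph{piece} is either a road between $u$ and $v$, or a component of $K-\{u,v\}$ together with its roads to $u$ and $v$. The \emph{interior} of a piece consists of its nodes other than $u$ and $v$. The three paths lie in different pieces. Otherwise, a shortest connection in $K-\{u,v\}$ between the interiors of two of them would complete a subdivision of $K_4$. So there are at least three pieces. By $2$--connectivity, each interior node of a piece lies on a $u$--$v$ path in that piece.

The two ends of a pair are not interior to different pieces, since the pair could then cross a third piece in both directions. Call a piece \emph{free} for a pair if neither end of the pair is interior to it. Thus at most one piece is not free for a given pair. We use two facts.
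\begin{enumerate}[label=(F\arabic*)]
\item If a path of a pair uses a road of a free piece, it crosses that piece from $u$ to $v$ or from $v$ to $u$, and uses no other free piece. The crossing can be replaced by any path in the same direction through any free piece. By Step~1, every pair has such a crossing.
\item For a piece $B$, let $K-B$ be obtained by deleting its roads and its interior. Then $K-B$ is balanced for the pairs that have both ends in it. Indeed, $G$ without the roads of $B$ is balanced by minimality, and the paths of such a pair in $K-B$ extend to paths of that subnetwork by a fixed prefix and suffix.
\end{enumerate}

\emph{Step 3: some piece is free for all pairs.} Otherwise, there are distinct pieces $B_1,B_2,B_3$ and pairs $w_1,w_2,w_3$ such that $w_i$ has an end interior to $B_i$. Two of these pairs have crossings in the same direction, say $w_1$ and $w_2$ from $u$ to $v$. Take a length that balances $K-B_3$, and let $\dist$ denote distances in $K-B_3$.

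Let $x$ be an end of $w_1$ interior to $B_1$. By (F1), a $u$--$v$ path through $x$ in $B_1$ is a part of a path of $w_2$ in $K-B_3$. It is therefore shortest, and
\[
\dist(u,x)+\dist(x,v)=\dist(u,v).
\]
On the other hand, $w_1$ has a path in $K-B_3$ that crosses $B_2$ from $u$ to $v$, and this path is shortest too. If $x$ is its origin, then $\dist(x,v)>\dist(u,v)$. If $x$ is its destination, then $\dist(u,x)>\dist(u,v)$. Both are impossible.

\emph{Step 4: balancing $K$.} Let $B$ be free for all pairs. By (F2), some length balances $K-B$ for all pairs. Let $\dist$ now denote distances in $K-B$. Let $A$ be the set of links on $u$--$v$ paths in $B$. By (F1), either $A$ or its reversal lies in the union of the paths of one pair. So $A$ is acyclic, and in particular it is disjoint from its reversal.

As in Remark~\ref{rem:acyclic}, and after scaling, we can give lengths to the links of $A$ such that all $u$--$v$ paths in $B$ have length $\dist(u,v)$. In the same way, we can give lengths to the reversed links such that all $v$--$u$ paths in $B$ have length $\dist(v,u)$. Any remaining links of $B$ get arbitrary positive lengths.

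Consider a path of a pair that crosses $B$. There are at least three pieces, so by (F1) its crossing can be moved to another free piece. The result is a path in $K-B$, which is shortest there. Its new crossing is therefore shortest too, and has the same length as the old one. Hence all paths of each pair in $K$ are equally long. This contradicts the choice of $K$, so $K$ is a ring. \qed

\end{document}
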